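\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\fs}{\mathfrak s}

\begin{document}
\begin{frontmatter}

\title{Existence and minimality of matrix tests for mean stability under regenerative switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when the growth of the $m$th moment of a continuous-time linear system with regenerative switching is given, for every switching signal, by the spectral radius of a matrix averaged over one cycle. Such a test is known for even $m$, and for integer $m$ under positivity. For an arbitrary bounded family of $n\times n$ modes and a real $m>0$, we replace this hypothesis by a Lie-algebraic condition that is necessary and sufficient. When the condition fails, no finite collection of cycle averages determines the growth factor. When it holds, every such collection determines the matrix that we construct. The exponents admitting a test are either all positive numbers or the multiples of $2/N$ for an integer $N\leq 2(n-1)$. The resulting stability criterion allows unbounded cycle lengths, under a condition on the motion within a cycle that is itself necessary for stability.
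\end{abstract}

\end{frontmatter}

\section{Introduction}

The mean stability of a stochastic switched linear system is usually studied by lifting the state to the vector of its monomials of degree $m$. For systems whose switching signal is a regenerative process, Ogura and Martin~\cite{OM} proved in this way that exponential and stochastic $m$th mean stability are both equivalent to the Schur stability of $E[M_0^{[m]}]$, the expected lift of the transition matrix over one cycle. They assume that the modes and the cycle lengths are bounded, that $m$ is an integer, and that either $m$ is even or the system is positive. The extension to Markov regenerative signals by Ogura and Preciado~\cite{OP} keeps these assumptions. Unbounded intervals between transitions are treated in~\cite{AHS} for the mean square stability of impulsive renewal systems.

The alternative between evenness and positivity also appears in the formulas for the $p$-radius of a set of matrices~\cite{Protasov,BN}, where the orthant can be replaced by any proper cone. Outside this range there are hardness results and approximation methods~\cite{JP,MorrisFast}. Exact results are available for special classes, such as scalar equations~\cite{Impulses} and systems with a solvable Lie algebra~\cite{WMM}, and the role of finite-dimensional representations for $\mathrm{SL}_2(\R)$ is discussed in~\cite{CTT}. However, we know of no result that tells, for a given family of modes, which exponents admit a test of the kind found in~\cite{OM}, or how small the test can be.

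Our purpose is to answer both questions in continuous time. To each irreducible block of the modes we attach a number $q$ and another family of matrices, which we call its \emph{primitive family}. We show that a matrix formula for the growth of the $m$th moment, valid for all signals, exists if and only if the primitive families of the dominant blocks satisfy the evenness-or-positivity hypothesis at the exponents $qm$. This covers fractional exponents, and odd exponents for systems with no invariant cone. If the condition fails, then neither finitely many cycle averages nor algebraic equations of bounded degree can replace the formula. We also show that our matrix is minimal. It can be smaller than $E[M_0^{[m]}]$ even for $m=2$.

Passing to a representation with a proportional highest weight is a standard device in the theory of random matrix products~\cite{BQ}. After this step, sufficiency follows from the argument of~\cite{Protasov,BN,OM}, and the bound on the cycle lengths is removed by an elementary renewal argument in the spirit of~\cite{AHS}. The main work lies in necessity and minimality. For these we mix a rare and long cycle, which acts almost as a matrix of rank one, into an arbitrary cycle distribution.

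The paper proceeds as follows. Section~\ref{sec:systems} introduces the systems and their primitive families. Section~\ref{sec:main} states the results and applies them to a failure-prone controller. Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:disc} gives a partial counterpart in discrete time.

\subsection{Mathematical preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, and $\rho$ for the spectral radius. A matrix $M$ is Schur stable if $\rho(M)<1$. The relation $f\lesssim g$ means that $f\leq Cg$ for a constant $C$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

For a positive integer $p$, the lift $x^{[p]}$ of $x\in\R^n$ is the vector of the $n_p=\binom{n+p-1}{p}$ monomials of degree $p$, scaled so that $(y^{[p]})^\top x^{[p]}=(y^\top x)^p$. The matrices $M^{[p]}$ and $A_{[p]}$ are defined by $(Mx)^{[p]}=M^{[p]}x^{[p]}$ and $(e^{tA})^{[p]}=e^{tA_{[p]}}$.

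A family $\{A_s\}$ is \emph{irreducible} if it has no nontrivial common invariant subspace. It \emph{preserves a cone} if there is a closed, convex, pointed cone $K$ with nonempty interior such that $e^{tA_s}K\subset K$ for all $s$ and $t\geq0$. A matrix $g$ is \emph{proximal} if it has only one eigenvalue of maximal modulus, and this eigenvalue is nonzero and algebraically simple. Then $g^{2l}/\rho(g)^{2l}$ converges to a projection $\Pi_g$ of rank one. Proximal matrices form an open set, on which $\Pi_g$ is continuous.

Let $m>0$ and let $\mu$ be a finite measure on matrices with $\int\norm M^m d\mu<\infty$. The sequence $a_k=\int\norm{M_k\cdots M_1}^m\,d\mu^{\otimes k}$ is submultiplicative, and we call
\[
\rho_m(\mu)=\lim_{k\to\infty}a_k^{1/k}=\inf_{k\geq1}a_k^{1/k}
\]
the \emph{growth factor} of $\mu$. It satisfies $\rho_m(c\mu)=c\rho_m(\mu)$, and $\rho_m(\mu)<1$ if and only if $\sum_ka_k<\infty$. The unit mass at $M$ is denoted by $\delta_M$. Replacing an atom $c\delta_M$ by $\delta_{c^{1/m}M}$ does not change $\rho_m$.

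We use the basic theory of real semisimple Lie algebras and their highest weights~\cite{Knapp}, together with the following three results.
\begin{enumerate}[label={F\arabic*.},ref={F\arabic*}]
\item\label{F:cont} For $m>0$, the number $\rho_m(\delta_{M_1}+\dots+\delta_{M_r})$ is a continuous function of the real matrices $M_1,\dots,M_r$, which may be singular~\cite{FS,MorrisIneq}.
\item\label{F:int} If matrices $X_s$ generate the Lie algebra of a connected matrix Lie group $G$, then the semigroup generated by the $e^{tX_s}$, $t>0$, has nonempty interior in $G$~\cite{JS}.
\item\label{F:prox} An irreducible subsemigroup of $\mathrm{GL}_d(\R)$ contains a proximal matrix if its Zariski closure does~\cite{GM,BQ}.
\end{enumerate}

\section{Regenerative switched linear systems and primitive families}\label{sec:systems}

Throughout the paper, $\{A_s\}_{s\in\mathcal S}$ is a bounded family of real $n\times n$ matrices and $m>0$ is a real number. A \emph{regenerative signal} $\sigma$ is a concatenation of independent and identically distributed cycles with lengths $R_1,R_2,\dotsc\in(0,\infty)$, such that $A_{\sigma_t}$ is a measurable process. We put $Z_0=0$ and $Z_k=R_1+\dots+R_k$, and consider
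\[
\Sigma:\ \frac{dx}{dt}=A_{\sigma_t}x(t),\qquad x(0)=x_0.
\]
Let $\Phi(t)$ be its fundamental matrix and $M_k$ its transition matrix from $Z_k$ to $Z_{k+1}$. When $E[\norm{M_0}^m]<\infty$, we write $\rho_m(\Sigma)$ for the growth factor of the law of $M_0$.

\begin{definition}
$\Sigma$ is \emph{exponentially $m$th mean stable} if $E[\norm{x(t)}^m]\lesssim e^{-\beta t}\norm{x_0}^m$ for some $\beta>0$. It is \emph{stochastically $m$th mean stable} if $\int_0^\infty E[\norm{x(t)}^m]\,dt$ is finite for every $x_0$.
\end{definition}

A \emph{pattern} is a nonempty list $u=((s_1,t_1),\dots,(s_k,t_k))$ of modes and positive durations. For any family $\{B_s\}_{s\in\mathcal S}$ we put
\[
B(u)=e^{t_kB_{s_k}}\cdots e^{t_1B_{s_1}}.
\]
If $\nu$ is a finitely supported measure on patterns, $\rho_m(\nu)$ denotes the growth factor of its image under $u\mapsto A(u)$. If $\nu$ has mass one, we call it a \emph{finite cycle law}. Such a law defines a regenerative signal with bounded cycles.

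\subsection{Irreducible families}

Suppose that $\{A_s\}$ is irreducible. The Lie algebra $\mathfrak g$ that it generates is then the direct sum of its center and the semisimple algebra $\fs=[\mathfrak g,\mathfrak g]$. By Schur's lemma the center lies in a copy of $\R$ or $\C$ commuting with $\mathfrak g$. Hence
\begin{equation}\label{eq:split}
A_s=a_sI+b_sJ+X_s,
\end{equation}
where the $X_s$ generate $\fs$, and $J$ commutes with $\mathfrak g$ and satisfies $J^2=-I$. The term $b_sJ$ may be absent.

Fix a Cartan involution $\theta$ of $\fs$ with decomposition $\fs=\mathfrak k\oplus\mathfrak p$. Let $\mathfrak a$ be maximal abelian in $\mathfrak p$, let $\mathfrak m$ be its centralizer in $\mathfrak k$, and let $\mathfrak t$ be maximal abelian in $\mathfrak m$. Order the roots of the Cartan subalgebra $\mathfrak a\oplus\mathfrak t$ lexicographically, taking $\mathfrak a$ first. This gives $\fs=\bar{\mathfrak n}\oplus\mathfrak m\oplus\mathfrak a\oplus\mathfrak n$.

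As an $\fs$-module, $\R^n$ equals $V$ or $V+JV$ with $V$ irreducible. It therefore has a single highest restricted weight $\chi\in\mathfrak a^*$, which we extend by zero on $\mathfrak t$. If $\lambda$ is the highest weight of an irreducible constituent of $\C^n$, then $2\chi=\lambda-\lambda\circ\theta$. Thus the values $\chi(\alpha^\vee)$ at the simple coroots belong to $\frac12\mathbb Z\cap[0,n-1]$. We define
\[
q=\gcd\{\chi(\alpha^\vee):\alpha\text{ is a simple root}\},
\]
that is, $q\geq0$ generates the same additive group as these values. We have $q=0$ exactly when $\fs$ is compact or zero.

Let $q>0$. Then $\omega=\chi/q$ is a dominant integral weight and the integers $\omega(\alpha^\vee)$ are coprime. Let $v$ be a highest weight vector of the irreducible complex module with highest weight $\omega$, and let $W$ be the real $\fs$-module generated by $v$. Since $\omega$ vanishes on $\mathfrak t$, the vector $v$ is annihilated by $\mathfrak m$ as well as by $\mathfrak n$. So $W$ is generated from $v$ by $\bar{\mathfrak n}$, and its highest restricted weight space is $\R v$. The complex submodule $W\cap iW$ does not contain $v$ and must be zero. Thus $W$ is a real form of the complex module. We denote the representation of $\fs$ on $W$ by $\pi$.

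\begin{definition}
The \emph{primitive family} $\{F_s\}$ of an irreducible family, and the \emph{primitive exponent} $p$, are given by
\[
F_s=\frac{a_s}{q}I+\pi(X_s),\quad p=qm\qquad\text{if }q>0,
\]
and by the scalars $F_s=a_s$ and $p=m$ if $q=0$.
\end{definition}

If $q>0$ and $p$ is an integer, the $\fs$-module $W_p$ generated by $v^{[p]}$ is a real form of the irreducible module with highest weight $p\omega=m\chi$. We define the \emph{reduced lift} $B_s$ as the restriction of $(F_s)_{[p]}$ to $W_p$. If $q=0$, the reduced lift is the scalar $B_s=ma_s$.

\begin{example}\label{eg:primitive}
The following cases are read off the highest weights. Let $k\geq2$.
\begin{enumerate}[label=(\alph*)]
\item If $n\geq2$ and $\mathfrak g\supset\mathfrak{sl}_n(\R)$, then $q=1$ and $F_s=A_s$. For integer $m$ we get $B_s=(A_s)_{[m]}$.
\item Let the Lie algebra of $\{C_s\}\subset\R^{k\times k}$ contain $\mathfrak{sl}_k(\R)$, and consider the coupled oscillators
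\[
A_s=C_s\otimes I_2+b_sI_k\otimes\begin{bmatrix}0&-1\\1&0\end{bmatrix}
\]
with some $b_s\neq0$. Then $q=1$ and $F_s=C_s$.
\item Let the Lie algebra of $\{C_s\}\subset\R^{2\times2}$ contain $\mathfrak{sl}_2(\R)$. For the tridiagonal modes $A_s=(C_s)_{[k]}$ we have $n=k+1$, $q=k$, and $F_s=C_s$.
\item If the $A_s$ are complex $k\times k$ matrices acting on $\R^{2k}$ and $\fs=\mathfrak{sl}_k(\C)$, then $q=1/2$ and $F_s$ is the map $Y\mapsto A_sY+YA_s^*$ on Hermitian matrices.
\end{enumerate}
\end{example}

\subsection{General families}

In a suitable basis any family is block triangular with irreducible diagonal blocks $\{A^j_s\}$. We call a nonempty set $\cJ$ of blocks \emph{dominant} if
\begin{equation}\label{eq:dominant}
\max_i\norm{A^i(u)}\lesssim\max_{j\in\cJ}\norm{A^j(u)}\quad\text{for all patterns }u.
\end{equation}
The set of all blocks is dominant. From now on we fix a dominant set $\cJ$ that is minimal under inclusion, and write $q_j$, $p_j$, $F^j_s$, $B^j_s$ for the objects attached to the block $j$.

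\section{Stability characterization}\label{sec:main}

The following condition takes the place of the hypothesis that $m$ is even or the system is positive.

\begin{definition}
The exponent $m$ is \emph{admissible} for $\{A_s\}$ if each $j\in\cJ$ satisfies one of the following conditions.
\begin{enumerate}[label={A\arabic*.},ref={A\arabic*}]
\item $q_j=0$.
\item $q_jm$ is a positive even integer.
\item $q_jm$ is an odd integer and $\{F^j_s\}$ preserves a cone.
\end{enumerate}
\end{definition}

For admissible $m$ we put $B_s=\bigoplus_{j\in\cJ}B^j_s$, and let $\Psi_0$ be the transition matrix of $dy/dt=B_{\sigma_t}y$ over the first cycle. The motion of $\Sigma$ within a cycle is measured by
\[
\zeta(t)=E\bigl[\norm{\Phi(t)}^m1_{\{R_1>t\}}\bigr].
\]

\begin{theorem}\label{thm:test}
Let $m$ be admissible and let $\sigma$ be any regenerative signal. If $E[\norm{M_0}^m]<\infty$, which holds whenever $\zeta$ is integrable, then $\Psi_0$ is integrable and $\rho_m(\Sigma)=\rho(E[\Psi_0])$. Moreover:
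\begin{enumerate}
\item $\Sigma$ is stochastically $m$th mean stable if and only if $\zeta$ is integrable and $E[\Psi_0]$ is Schur stable.
\item $\Sigma$ is exponentially $m$th mean stable if and only if $\zeta$ decays exponentially and $E[\Psi_0]$ is Schur stable.
\end{enumerate}
\end{theorem}

The function $\zeta$ decays exponentially if $E[e^{cR_1}]<\infty$ for some $c>m\sup_s\norm{A_s}$, and in particular if the cycles are bounded. In that case both notions of stability are equivalent to the Schur stability of $E[\Psi_0]$.

Our main result says that admissibility cannot be weakened, even if much more general tests are allowed. We say that real functions $f_1,\dots,f_r$ on the set of patterns \emph{determine the growth factor} if any two finite cycle laws giving the same expectation to each $f_i$ have the same $\rho_m$. No regularity is required of the $f_i$.

\begin{theorem}\label{thm:main}
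For a bounded family $\{A_s\}$ and a real $m>0$, the four conditions below are equivalent.
\begin{enumerate}
\item\label{i:adm} The exponent $m$ is admissible.
\item\label{i:lift} There is a family $\{C_s\}$ of square matrices such that $\rho_m(\nu)=\rho\bigl(\int C(u)\,d\nu\bigr)$ for every finite cycle law $\nu$.
\item\label{i:avg} Finitely many functions determine the growth factor.
\item\label{i:alg} There is an integer $D$ such that, for any two patterns $u$ and $u'$, the graph of $t\mapsto\rho_m(t\delta_u+(1-t)\delta_{u'})$, $0<t<1$, lies on an algebraic curve of degree at most $D$.
\end{enumerate}
If they hold, then $f_1,\dots,f_r$ determine the growth factor if and only if every entry of $B(u)$ is a linear combination of $1,f_1(u),\dots,f_r(u)$. The entries of the blocks $B^j(u)$, $j\in\cJ$, are linearly independent functions of $u$.
\end{theorem}

In particular, admissibility does not depend on the choices made in Section~\ref{sec:systems}.

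\begin{corollary}\label{cor:N}
For each bounded family there is an integer $N$ with $0\leq N\leq2(n-1)$ such that $m$ is admissible if and only if $Nm$ is an even integer. The upper bound is attained. If $\{A_s\}$ preserves a cone, then $N$ is even. If its Lie algebra is solvable or has a compact Levi factor, then $N=0$.
\end{corollary}

The last class of Lie algebras is the one used in~\cite{AL} for stability under arbitrary switching. At the other extreme, the test of~\cite{OM} is optimal in both its range and its size.

\begin{corollary}\label{cor:generic}
Let $n\geq2$ and let the Lie algebra of $\{A_s\}$ contain $\mathfrak{sl}_n(\R)$. Finitely many functions determine the growth factor if and only if $m$ is even, or $m$ is an integer and $\{A_s\}$ preserves a cone. The least number of such functions is then $n_m^2$.
\end{corollary}

Theorem~\ref{thm:main} is stated for the growth factor because stability alone can be trivial to decide, for instance when all signals are stable. For irreducible families that admit both stable and unbounded motions, the obstruction applies to stability itself.

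\begin{proposition}\label{prop:stability}
Suppose that $\{A_s\}$ is irreducible, that $A(u)$ is Schur stable for some pattern $u$, and that the set of all $A(u)$ is unbounded. Let $m$ be inadmissible. Then for any $f_1,\dots,f_r$ there are two finite cycle laws that give the same expectation to each $f_i$, such that $\Sigma$ is exponentially $m$th mean stable under the first and $\rho_m(\Sigma)>1$ under the second.
\end{proposition}

\begin{example}
The failure-prone controller studied in~\cite{OM} has the modes
\[
A_1=\begin{bmatrix}-0.4&0.2\\-0.2&-1.1\end{bmatrix},\qquad
A_2=\begin{bmatrix}-0.4&0.2\\-0.1&0.5\end{bmatrix}.
\]
Their commutator is nonsingular, so their Lie algebra is not solvable and contains $\mathfrak{sl}_2(\R)$. On one boundary ray of an invariant cone, both forms $Q_s(x)=\det[x\ \ A_sx]$ would be nonnegative. Since $9Q_1+7Q_2=-2.5x_1^2-3.2x_2^2$, no cone is preserved, and only even $m$ are admissible. Furthermore $A_1$ is Hurwitz stable and $A_2$ has a positive eigenvalue. By Proposition~\ref{prop:stability}, for no other $m$ do finitely many cycle averages decide stability over all regenerative signals with these modes.
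\end{example}

\begin{example}
In Example~\ref{eg:primitive}(b), let the $C_s$ have positive off-diagonal entries. A mode with $b_s\neq0$ has no real eigenvalue of maximal real part, so $\{A_s\}$ preserves no cone. Nevertheless every positive integer is admissible, with a test of size $\binom{k+m-1}{m}$.

In Example~\ref{eg:primitive}(c), the admissible exponents are the multiples of $1/k$ if $\{C_s\}$ preserves a cone, and the multiples of $2/k$ otherwise. The test has size $km+1$. For $n=10$ and $m=4$ this is $37$, whereas $n_m=715$.
\end{example}

\begin{remark}
Condition~\ref{i:alg} covers linear matrix inequalities. Suppose that the relation $\rho_m(t\delta_u+(1-t)\delta_{u'})<c$ is equivalent to the feasibility of a fixed system of polynomial inequalities in $t$, $c$, and auxiliary variables, whose coefficients depend arbitrarily on $u$ and $u'$. Then condition~\ref{i:alg} follows from the Tarski--Seidenberg theorem.
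\end{remark}

\begin{remark}
Our necessity statements concern tests valid for all finite cycle laws, with no common bound on their cycle lengths. A restricted class of signals may have further tests. For instance, positivity in the sense of~\cite{OM} can depend on the signal. For such a positive system and integer $m$, Lemma~\ref{lem:linear} and Proposition~\ref{prop:renewal} below give the conclusions of Theorem~\ref{thm:test} with $M_0^{[m]}$ in place of $\Psi_0$.
\end{remark}

\section{Proofs of the main results}\label{sec:proof}

We first relate stability to the growth factor and prove Theorem~\ref{thm:test}. We then extract a family of power series from the growth factor, and show that their algebraicity forces admissibility.

\subsection{Stability and the growth factor}

\begin{proposition}\label{prop:renewal}
Let $m>0$. If $\zeta$ is integrable, then $E[\norm{M_0}^m]<\infty$. The system $\Sigma$ is stochastically (respectively, exponentially) $m$th mean stable if and only if $\zeta$ is integrable (respectively, decays exponentially) and $\rho_m(\Sigma)<1$.
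\end{proposition}

\begin{proof}
With $a=\sup_s\norm{A_s}$, Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
\norm{x(t)}\leq e^{a\abs{t-t'}}\norm{x(t')}\qquad(t,t'\geq0).
\end{equation}
Hence $\norm{M_0}^m\lesssim1+\int_0^{R_1}\norm{\Phi(t)}^m dt$, which proves the first claim. Put $c(\xi)=E\bigl[\int_0^{R_1}\norm{\Phi(t)\xi}^m dt\bigr]$. By~\eqref{eq:gronwall} we have $c(\xi)\gtrsim\norm\xi^m$. Also $c$ is finite everywhere if and only if $\zeta$ is integrable, and then $c(\xi)\asymp\norm\xi^m$. The independence of the cycles gives
\[
\int_0^\infty E[\norm{x(t)}^m]\,dt=\sum_{k\geq0}E[c(M_{k-1}\cdots M_0x_0)].
\]
Letting $x_0$ run through a basis proves the claim on stochastic stability.

Since $\zeta(t)\leq E[\norm{\Phi(t)}^m]$, the conditions for exponential stability are necessary. Assume that they hold, and choose $k$ with $E[\norm{M_{k-1}\cdots M_0}^m]<1$. For small $\epsilon>0$ the function $e^{m\epsilon t}\zeta(t)$ is integrable. The first claim, applied to the modes $A_s+\epsilon I$, shows that $e^{m\epsilon R_1}\norm{M_0}^m$ is integrable. By dominated convergence, $E[e^{m\epsilon Z_k}\norm{M_{k-1}\cdots M_0}^m]<1$ after decreasing $\epsilon$. The shifted system is therefore stochastically stable, so $e^{m\epsilon t}E[\norm{\Phi(t)}^m]$ is integrable. By~\eqref{eq:gronwall} it is bounded.
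\end{proof}

The growth factor of block triangular matrices is the largest growth factor of their diagonal blocks. Indeed, with two blocks, the off-diagonal block of a product of $k$ matrices is a sum of $k$ terms. Each term consists of one off-diagonal factor between two products of diagonal blocks. This gives the upper bound, the lower bound is clear, and the general case follows by induction. By~\eqref{eq:dominant}, only the blocks in $\cJ$ need to be considered.

The next lemma isolates the argument behind the known tests.

\begin{lemma}\label{lem:linear}
Let $(M,\Psi)$ be a pair of random square matrices with $E[\norm M^m]<\infty$. Suppose that there is a linear functional $\ell$ such that every product $(M',\Psi')$ of independent copies of the pair satisfies
\[
\norm{\Psi'}\lesssim\norm{M'}^m\lesssim\ell(\Psi')
\]
almost surely, with constants independent of the number of factors. Then the growth factor of the law of $M$ equals $\rho(E[\Psi])$.
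\end{lemma}

\begin{proof}
With $k$ factors we have $E[\Psi']=E[\Psi]^k$. Taking expectations gives $E[\norm{M'}^m]\asymp\norm{E[\Psi]^k}$.
\end{proof}

For example, let $\Psi=M^{[m]}$ and define $\ell$ by $\ell(M^{[m]})=\sum_{i,k}(y_k^\top Mx_i)^m$, where $\{x_i\}$ and $\{y_k\}$ are bases. The lemma applies if $m$ is even. It also applies to every integer $m$ if $M$ preserves a cone, on choosing the bases in the cone and in its dual.

\subsection{Proof of Theorem~\ref{thm:test}}

Consider an irreducible block with $q>0$. Give $W$ an inner product for which $\pi(\mathfrak k)$ is skew-symmetric, $\pi(\mathfrak p)$ is symmetric, and $\norm v=1$. Let $G$ be the connected matrix group with Lie algebra $\R I\oplus\pi(\fs)$. It is closed under transposition. Let $\Gamma\subset G$ be the semigroup of positive multiples of the matrices $F(u)$.

\begin{lemma}\label{lem:primitive}
For every irreducible family, $\norm{F(u)}^p\asymp\norm{A(u)}^m$ uniformly in $u$. If $q>0$, then $\Gamma$ is irreducible, has nonempty interior in $G$, and contains a proximal matrix. Moreover, if $xy^\top\neq0$ is a limit of real multiples of elements of $\Gamma$, then $x,y\in\pm Gv$.
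\end{lemma}

\begin{proof}
By~\eqref{eq:split} we have $\norm{A(u)}\asymp e^{\sum_it_ia_{s_i}}\norm{X(u)}$. Form the product of the $\exp(t_iX_{s_i})$ in the simply connected group of $\fs$. Write its Cartan decomposition as $k\exp(H)k'$, with $H$ in the closed positive chamber of $\mathfrak a$. In adapted inner products, the images of this element on $\R^n$ and on $W$ have norms $e^{\chi(H)}$ and $e^{\omega(H)}$. Since $\chi=q\omega$, the first claim follows. When $q=0$ we only use $\chi=0$.

The matrices $F_s$ and $\pm I$ generate the Lie algebra of $G$. Hence $\Gamma$ is irreducible, and it has interior points by~\ref{F:int}. Its Zariski closure contains $G$. For $H$ in the open chamber, $e^{\pi(H)}$ is proximal because the highest restricted weight space is $\R v$. So~\ref{F:prox} applies.

Finally, an element of $G$ of norm one has the form $k\,e^{\pi(H)-\omega(H)I}k'$, where $k$ and $k'$ lie in a compact orthogonal subgroup of $G$. The middle factor is symmetric and fixes $v$. Any limit of rank one therefore equals $kvv^\top k'$ for some such $k$ and $k'$.
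\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
We claim that each $j\in\cJ$ has a linear functional $\ell_j$ with
\begin{equation}\label{eq:sandwich}
\norm{B^j(u)}\lesssim\norm{A^j(u)}^m\lesssim\ell_j(B^j(u))\quad\text{for all patterns }u.
\end{equation}
We omit $j$. Lemma~\ref{lem:primitive} gives the first inequality, and also the second if $q=0$.

Let $q>0$. For $x\in\pm Gv$ we have $x^{[p]}\in W_p$, so that
\[
(y^\top F(u)x)^p=(y^{[p]})^\top B(u)x^{[p]}
\]
is linear in $B(u)$. It suffices to find bases $\{x_i\}\subset\pm Gv$ and $\{y_k\}$ of $W$ for which all $(y_k^\top F(u)x_i)^p$ are nonnegative, since their sum is then comparable to $\norm{F(u)}^p$.

If $p$ is even, any such bases will do, and they exist by irreducibility. If $p$ is odd, let $K$ be the invariant cone and let $g\in\Gamma$ be proximal. Since $\Pi_gK\subset K$ and $K$ has interior points, the range of $\Pi_g$ contains a nonzero $x\in K$. By Lemma~\ref{lem:primitive}, $x\in\pm Gv$. We choose the $x_i$ in $\Gamma x$, which spans $W$, and the $y_k$ in the dual cone. This proves~\eqref{eq:sandwich}.

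By construction $B_s$ depends linearly on $A_s$. On a bounded interval, any measurable function with values in $\{A_s\}$ is an $L^1$ limit of step functions with values in the same set. Hence~\eqref{eq:dominant} and~\eqref{eq:sandwich} extend to the transition matrices of all measurable signals. We now apply Lemma~\ref{lem:linear} to the block diagonal part of $M_0$ and to $\Psi_0$, with $\ell=\sum_j\ell_j$. This gives $\rho_m(\Sigma)=\rho(E[\Psi_0])$, and Proposition~\ref{prop:renewal} gives the remaining claims.
\end{proof}

\subsection{Cycles of almost rank one}

In this subsection $m>0$ is arbitrary. Fix $j\in\cJ$ and write $F=F^j$ and $p=p_j$. Let $\mathcal Y$ be the set of matrices $Y$ for which there exist patterns $u_l$ and numbers $c_l>0$ with
\begin{equation}\label{eq:isolate}
c_l^{1/p}F(u_l)\to\pm Y,\qquad c_l\norm{A^i(u_l)}^m\to0\quad(i\in\cJ\setminus\{j\}).
\end{equation}
Let $\cP$ be the set of pairs $(x,y)$ of nonzero vectors with $xy^\top\in\mathcal Y$. For a finitely supported measure $\nu$ on patterns, put
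\[
S_{x,y}(\nu)=\abs{y^\top x}^p+\sum_{k\geq1}\int\abs{y^\top F(w_k)\cdots F(w_1)x}^p\,d\nu^{\otimes k}(w).
\]
This is finite if $\rho_m(\nu)<1$.

\begin{lemma}\label{lem:isolate}
The set $\cP$ is nonempty, and it is invariant under the substitutions $x\mapsto F(u)x$, $y\mapsto F(u)^\top y$, and $y\mapsto-y$. Let $(x,y)\in\cP$, with $u_l$ and $c_l$ as in~\eqref{eq:isolate}. If $\rho_m(\nu)<1$ and $\lambda>0$, then
\[
\lim_{l\to\infty}\rho_m(\lambda c_l\delta_{u_l}+\nu)
\]
exists. It is less than one if $\lambda S_{x,y}(\nu)<1$, and greater than one if $\lambda S_{x,y}(\nu)>1$.
\end{lemma}

\begin{proof}
The set $\mathcal Y$ is invariant under scalar multiplication and under multiplication by $F(u)$ on either side. It is closed by a diagonal argument. By the minimality of $\cJ$, there are patterns with $\norm{A^i(u_l)}/\norm{A^j(u_l)}\to0$ for all $i\in\cJ\setminus\{j\}$. Taking $c_l=\norm{F(u_l)}^{-p}$ and a subsequence, we get a nonzero $Y\in\mathcal Y$. There is a matrix $\Pi$ of rank one that is a limit of multiples of matrices $F(u)$. This follows from Lemma~\ref{lem:primitive} if $q_j>0$ and is trivial otherwise. By irreducibility $\Pi F(u)Y\neq0$ for some $u$, and this is an element of $\mathcal Y$ of rank one.

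Let $\nu_F$ be the image of $\nu$ under $F$. By Lemma~\ref{lem:primitive} and~\ref{F:cont}, the growth factor of the block $j$ tends to $\rho_p(\lambda\delta_{xy^\top}+\nu_F)$. Those of the other blocks in $\cJ$ tend to limits not exceeding $\rho_m(\nu)<1$. For $P=xy^\top$ and $k\geq1$ we have
\[
\norm{T_kPT_{k-1}P\cdots PT_0}=\norm{T_kx}\,\norm{T_0^\top y}\prod_{i=1}^{k-1}\abs{y^\top T_ix}.
\]
Sum the $p$th powers of the norms of all products, with their weights, and group them by the number of factors $P$. The total is finite exactly when $\sum_k(\lambda S_{x,y}(\nu))^k$ is finite. Thus $\rho_p(\lambda\delta_P+\nu_F)<1$ if and only if $\lambda S_{x,y}(\nu)<1$. If $\lambda S_{x,y}(\nu)>1$, then $c\lambda S_{x,y}(c\nu)>1$ for some $c<1$, and so $c\rho_p(\lambda\delta_P+\nu_F)\geq1$.
\end{proof}

For $(x,y)\in\cP$ we define $h_{x,y}(u)=\abs{y^\top F(u)x}^p$.

\begin{lemma}\label{lem:span}
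If $f_1,\dots,f_r$ determine the growth factor, then every $h_{x,y}$ lies in the span of $1,f_1,\dots,f_r$.
\end{lemma}

\begin{proof}
Otherwise some finitely supported signed measure annihilates $1,f_1,\dots,f_r$ but not $h_{x,y}$. Its positive and negative parts give measures $\nu_1$ and $\nu_2$ that have the same mass and the same integrals of the $f_i$, with $\int h_{x,y}\,d\nu_1<\int h_{x,y}\,d\nu_2$. We have
\[
S_{x,y}(\epsilon\nu_i)=\abs{y^\top x}^p+\epsilon\int h_{x,y}\,d\nu_i+O(\epsilon^2).
\]
So for small $\epsilon>0$ there is $\lambda$ with $\lambda S_{x,y}(\epsilon\nu_1)<1<\lambda S_{x,y}(\epsilon\nu_2)$. Lemma~\ref{lem:isolate} gives
\begin{equation}\label{eq:separate}
\lim_l\rho_m(\lambda c_l\delta_{u_l}+\epsilon\nu_1)<1<\lim_l\rho_m(\lambda c_l\delta_{u_l}+\epsilon\nu_2).
\end{equation}
For large $l$, divide the two measures by their common mass. We obtain cycle laws with the same averages and different growth factors, a contradiction.
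\end{proof}

We say that a power series $\varphi$ has \emph{degree at most $D$} if $Q(z,\varphi(z))=0$ for a nonzero polynomial $Q$ of total degree at most $D$.

\begin{lemma}\label{lem:series}
Suppose that the functions $h_{x,y}$ span a finite-dimensional space, or that condition~\ref{i:alg} of Theorem~\ref{thm:main} holds. Then the series
\begin{equation}\label{eq:series}
\varphi(z)=\sum_{k\geq0}\abs{y^\top F(u)^kx}^pz^k
\end{equation}
have bounded degree as $(x,y)$ ranges over $\cP$ and $u$ over all patterns.
\end{lemma}

\begin{proof}
Let the span have dimension $d$. The $d+1$ functions $h_{F(u)^ix,y}$, $0\leq i\leq d$, are linearly dependent. Evaluating them at the repetitions of $u$ shows that the coefficients of $\varphi$ with $k\geq1$ satisfy a linear recurrence of order at most $d$. So $\varphi$ is rational of bounded degree.

Now assume condition~\ref{i:alg} and let $\varphi\neq0$. For $\lambda,z>0$, the equation $\rho_m(\lambda\delta_{u_l}+z\delta_u)=1$ says that the point $(\lambda/(\lambda+z),1/(\lambda+z))$ lies on one of the graphs in that condition. Clearing denominators and rescaling $\lambda$, we obtain nonzero polynomials $Q_l$ of degree at most $D$ such that
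\[
\rho_m(\lambda c_l\delta_{u_l}+z\delta_u)=1\quad\Longrightarrow\quad Q_l(\lambda,z)=0.
\]
After normalization, a subsequence of the $Q_l$ converges to some $Q\neq0$.

Fix a small $z>0$ and note that $S_{x,y}(z\delta_u)=\varphi(z)>0$. By Lemma~\ref{lem:isolate}, \ref{F:cont}, and the intermediate value theorem, every neighborhood of $1/\varphi(z)$ contains a zero of $Q_l(\cdot,z)$ for all large $l$. Hence $Q(1/\varphi(z),z)=0$, and $\varphi$ has degree at most $2D$.
\end{proof}

\subsection{Algebraicity forces admissibility}

\begin{proposition}\label{prop:rigid}
Let $q_j>0$ and suppose that the series~\eqref{eq:series} all have degree at most $D$. Then $p$ is an integer. If $p$ is odd, then $\{F_s\}$ preserves a cone, and $y^\top F(u)x\geq0$ for all $u$ whenever $(x,y)\in\cP$ and $y^\top x>0$.
\end{proposition}

\begin{proof}
Rescaling $z$ shows that the hypothesis holds with any $g\in\Gamma$ in place of $F(u)$. Let $G_\C$ be the connected complex matrix group whose Lie algebra is the complexification of that of $G$. We repeatedly use the fact that finitely many nonzero analytic functions on a connected manifold are simultaneously nonzero on a dense open set.

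Fix a simple root $\alpha$ with $\kappa=\omega(\alpha^\vee)>0$. The first three steps show that $p\kappa$ is an integer. Since the numbers $\omega(\alpha^\vee)$ are coprime, it follows that $p$ is an integer.

\emph{Step 1: a curve in $G_\C$.} Let $E_\alpha$ and $E_{-\alpha}$ be root vectors with $[E_\alpha,E_{-\alpha}]=\alpha^\vee$, acting on the complexification of $W$. We claim that for every $h\in G_\C$ there are $a,b\in\C$ with
\begin{equation}\label{eq:power}
v^\top he^{\tau E_{-\alpha}}v=(a+b\tau)^\kappa.
\end{equation}
Polynomials of this form make up a closed set. So it suffices to treat $h$ in the dense set of products $n_-dn_+$, where $d$ lies in the Cartan subgroup and $n_\pm$ lie in the unipotent subgroups of the positive and negative roots. The row vector $v^\top n_-d$ is a multiple of $v^\top$. The vector $e^{\tau E_{-\alpha}}v$ has components only in the weights $\omega-k\alpha$. Since $\alpha$ is simple, only powers of $E_\alpha$ can raise these weights to $\omega$. The left side of~\eqref{eq:power} is therefore a multiple of $v^\top e^{cE_\alpha}e^{\tau E_{-\alpha}}v$ for some $c$. Computed in the $\kappa$th symmetric power of $\C^2$, this equals $(1+c\tau)^\kappa$, which proves the claim.

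Take $(x,y)\in\cP$. By Lemma~\ref{lem:primitive}, $x=\pm g_1v$ with $g_1\in G$. Put $Y=g_1E_{-\alpha}g_1^{-1}$, so that $Yx\neq0$. By irreducibility the analytic functions $y^\top gx$ and $y^\top gYx$ of $g\in G$ are nonzero, so both are nonzero at some interior point of $\Gamma$. After replacing $y$ by a suitable $F(u)^\top y$, we may assume that $y^\top x\neq0$ and $y^\top Yx\neq0$. Since $y\in\pm Gv$, we can apply~\eqref{eq:power} and rescale $Y$ to get
\begin{equation}\label{eq:curve}
y^\top e^{\tau Y}x=(y^\top x)(1+\tau)^\kappa.
\end{equation}
We keep this pair in Steps 2 and 3 and write $e_k(g)=y^\top g^kx$.

\emph{Step 2: a vanishing determinant.} Let $U$ be the open set of interior points $g$ of $\Gamma$ that are proximal and satisfy $y^\top\Pi_gx\neq0$. To see that $U$ is nonempty, take a proximal $g_0\in\Gamma$. The analytic functions $\operatorname{tr}(h\Pi_{g_0}h')$ and $y^\top h\Pi_{g_0}h'x$ on $G\times G$ are nonzero, so both are nonzero for some interior points $h,h'$ of $\Gamma$. Positive multiples of $hg_0^{2l}h'$ converge to the proximal matrix $h\Pi_{g_0}h'$. Hence $hg_0^{2l}h'\in U$ for large $l$.

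For $g\in U$ we can write $e_k(g)=c\lambda^k(1+\epsilon_k)$, where $c$ and $\lambda$ are real and nonzero, and $\epsilon_k=O(\eta^k)$ is a linear recurrence sequence with $\eta<1$. For every $L$,
\[
\abs{e_k(g)}^p=\abs c^p\abs\lambda^{pk}\Bigl(\sum_{i<L}\binom pi\epsilon_k^i+O(\eta^{Lk})\Bigr)\qquad(k\to\infty).
\]
Each sequence $\epsilon_k^i$ has a rational generating function. Since $L$ is arbitrary, $\sum_k\abs{e_k(g)}^pz^k$ extends meromorphically to $\C$. Being also algebraic, it is rational. By Gauss's lemma its numerator and denominator have degree at most $D$, so its Hankel matrix has rank at most $D+1$. Thus
\begin{equation}\label{eq:hankel}
\det\bigl[\,\abs{e_{i+k}(g)}^p\,\bigr]_{0\leq i,k\leq D+1}=0\qquad(g\in U).
\end{equation}

\emph{Step 3: analytic continuation.} Let $\Omega$ be the subset of $G_\C$ on which none of the holomorphic functions $e_0,\dots,e_{2D+2}$ vanishes. It contains $I$. As the complement of a proper analytic subset it is connected, and it meets $U$. Near a point of $U\cap\Omega$, each $\abs{e_k}^p$ is the restriction to $G$ of a holomorphic branch of $(\pm e_k)^p$. Since $G$ is a real form of $G_\C$, these branches satisfy~\eqref{eq:hankel} in a neighborhood in $G_\C$.

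Continue the branches to $I$ along a path in $\Omega$, and restrict them to $g=e^{\tau Y}$. By~\eqref{eq:curve} there are nonzero constants $\xi_k$ such that
\[
H_L(\tau)=\det\bigl[\xi_{i+k}\,(1+(i+k)\tau)^{p\kappa}\bigr]_{0\leq i,k\leq L}
\]
vanishes identically near $\tau=0$ for $L=D+1$.

Since $H_0=\xi_0\neq0$, there is a least $L\geq1$ with $H_L\equiv0$. Every entry of this determinant except the last diagonal one is holomorphic in the disc $\abs\tau<1/(2L-1)$. The cofactor of the last entry is $H_{L-1}\not\equiv0$. Solving $H_L=0$ for this entry shows that $(1+2L\tau)^{p\kappa}$ extends meromorphically to the disc. The disc contains the point $-1/(2L)$, so $p\kappa$ is an integer.

\emph{Step 4: the cone.} Let $p$ be odd. For $(x,y)\in\cP$ and $g\in\Gamma$, the series $\sum_k(y^\top g^kx)^pz^k$ is rational of bounded degree, because its coefficients are $(y^{[p]})^\top(g^{[p]})^kx^{[p]}$. Hence
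\[
\psi(z)=\sum_{k\geq0}\bigl(\abs{y^\top g^kx}^p-(y^\top g^kx)^p\bigr)z^k
\]
has degree at most some $D'$ that is independent of $x$, $y$, and $g$. If $\psi\neq0$, we can choose its equation $Q(z,\psi(z))=0$ with $Q(z,0)\not\equiv0$. Then $\psi$ divides $Q(z,0)$ in the ring of power series. So a nonzero $\psi$ vanishes at the origin to order at most $D'$.

Suppose that $y^\top x>0$ and take $g=e^{\epsilon F_s}$. For all small $\epsilon>0$ the first $D'+1$ coefficients of $\psi$ vanish, so $\psi=0$ and $y^\top e^{k\epsilon F_s}x\geq0$ for all $k$. We have proved that
\begin{equation}\label{eq:sign}
(x,y)\in\cP,\ y^\top x>0\quad\Longrightarrow\quad y^\top e^{tF_s}x\geq0\quad(s\in\mathcal S,\ t\geq0).
\end{equation}
Fix such a pair, which exists by Step 1, and fix modes $s_1,\dots,s_k$. The functions $y^\top e^{t_iF_{s_i}}\cdots e^{t_1F_{s_1}}x$, $1\leq i\leq k$, are analytic in the durations and nonzero at the origin. For a dense set of positive durations none of them vanishes, and then successive applications of~\eqref{eq:sign} show that all are positive. By continuity, $y^\top F(u)x\geq0$ for every pattern $u$.

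Let $K$ be the closed convex cone generated by $\Gamma x$. It is invariant, and it spans $W$ by irreducibility. The subspace $K\cap(-K)$ is invariant and annihilated by $y^\top$, so it is zero. Thus $\{F_s\}$ preserves $K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and its consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication [\ref{i:adm} $\Rightarrow$ \ref{i:lift}] is part of Theorem~\ref{thm:test}.

[\ref{i:lift} $\Rightarrow$ \ref{i:avg}, \ref{i:alg}]: The real and imaginary parts of the entries of $C(u)$ determine the growth factor. If $T=tC(u)+(1-t)C(u')$, then $\rho(T)^2$ is an eigenvalue of $T\otimes\bar T$. This is a nontrivial polynomial relation between $t$ and $\rho(T)$, whose degree is bounded in terms of the size of $T$.

[\ref{i:avg} or \ref{i:alg} $\Rightarrow$ \ref{i:adm}]: Apply Lemmas~\ref{lem:span} and~\ref{lem:series} and Proposition~\ref{prop:rigid} to each $j\in\cJ$ with $q_j>0$.

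It remains to prove the last assertions. If the entries of $B(u)$ lie in the span of $1,f_1,\dots,f_r$, then the $f_i$ determine the growth factor by Theorem~\ref{thm:test}. Conversely, suppose that they determine it, and fix $j\in\cJ$. If $q_j=0$, then $h_{x,y}$ is a nonzero multiple of $B^j$ and Lemma~\ref{lem:span} applies. If $q_j>0$, choose $(x,y)\in\cP$ with $y^\top x>0$. By Proposition~\ref{prop:rigid} the number $(y^\top F(u)x)^p$ is never negative. So Lemma~\ref{lem:span} shows that, for all patterns $u'$ and $u''$, the span contains the function
\[
u\mapsto\abs{y^\top F(u')F(u)F(u'')x}^p=(y^{[p]})^\top B^j(u')B^j(u)B^j(u'')x^{[p]}.
\]
We have $(y^{[p]})^\top x^{[p]}\neq0$, and $\{B^j_s\}$ is irreducible. Hence the vectors $B^j(u'')x^{[p]}$ span $W_p$ and the functionals $(y^{[p]})^\top B^j(u')$ span its dual. Every entry of $B^j(u)$ therefore lies in the span.

The families $\{B^j_s\}$ are irreducible over $\C$. They are pairwise inequivalent, because $\norm{B^j(u)}\asymp\norm{A^j(u)}^m$ and $\cJ$ is minimal. By the theorem of Burnside, Frobenius, and Schur, their entries are linearly independent.
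\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:N}]
Put $N_j=2q_j$ if $\{F^j_s\}$ preserves a cone, and $N_j=q_j$ otherwise. Then $m$ is admissible if and only if $N_jm$ is an even integer for every $j\in\cJ$. By the discussion after Lemma~\ref{lem:linear}, condition~\ref{i:lift} always holds for $m=2$. So each $N_j$ is an integer, and we can take $N=\gcd_jN_j\leq2(n-1)$. If $\{A_s\}$ preserves a cone, condition~\ref{i:lift} also holds for $m=1$, so $N$ is even. If the Levi factor is compact or zero, every $q_j$ vanishes. For $n\geq2$ the bound is attained by the modes $C_{[n-1]}$ and $(C^\top)_{[n-1]}$, where $C=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
We use Example~\ref{eg:primitive}(a) and Theorem~\ref{thm:main}. The family $\{(A_s)_{[m]}\}$ is irreducible over $\C$ and inequivalent to the zero family of size one. So the $n_m^2$ entries of $A(u)^{[m]}$ and the constant $1$ are linearly independent.
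\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
There is only one block. Add the requirement $c_l\to0$ to~\eqref{eq:isolate}. Since the $F(u)$ are unbounded, $\mathcal Y$ still contains a nonzero matrix, and it has the same closure properties as before. Hence Lemmas~\ref{lem:isolate} and~\ref{lem:series} and Proposition~\ref{prop:rigid} hold for the resulting set $\cP$. As $m$ is inadmissible, the $h_{x,y}$ span an infinite-dimensional space, so one of them lies outside the span of $1,f_1,\dots,f_r$.

The proof of Lemma~\ref{lem:span} now yields~\eqref{eq:separate}, where we may take $\epsilon\nu_1$ to have mass less than $1/2$. For large $l$ the two measures in~\eqref{eq:separate} have the same mass, which is less than one. Put the missing mass on the $l$-fold repetition of a pattern $u$ with $\rho(A(u))<1$. Since $F(u)^l\to0$, the limits in~\eqref{eq:separate} are unchanged by~\ref{F:cont}. Proposition~\ref{prop:renewal} completes the proof.
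\end{proof}

\section{Discrete-time case}\label{sec:disc}

Consider $x(k+1)=A_{\sigma_k}x(k)$ with invertible modes. A pattern is now a nonempty word $u=(s_1,\dots,s_k)$, and $A(u)=A_{s_k}\cdots A_{s_1}$. Changing the sign of a mode can destroy an invariant cone without affecting any moment, so our description of the admissible exponents does not carry over. The equivalence of conditions~\ref{i:lift} and~\ref{i:avg} does.

\begin{theorem}
Let the modes be invertible and let $m>0$. Finitely many functions of the word determine the growth factor if and only if there is a family $\{B_s\}$ such that $\rho_m(\nu)=\rho\bigl(\int B(u)\,d\nu\bigr)$ for every finite cycle law $\nu$.
\end{theorem}

\begin{proof}
Only the direct implication needs proof. Define $\cJ$ as before and fix $j\in\cJ$. We first construct a substitute for the primitive family by a standard argument with exterior powers~\cite{BQ}.

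Let $\mathcal C$ be the closure of the set of real multiples of the $A^j(u)$, and let $d$ be the least rank of a nonzero element of this semigroup. By irreducibility there is $P\in\mathcal C$ of rank $d$ with $P^2\neq0$. Then $\wedge^dP$ has rank one and is not nilpotent. So it induces a matrix of rank one on some irreducible subquotient $F$ of $\wedge^dA^j$. For any nonzero $Y\in\mathcal C$, some product $PA^j(u)YA^j(u')P$ is nonzero. It has rank $d$, and hence the same kernel and range as $P$, so its $d$th exterior power is a nonzero multiple of $\wedge^dP$. Thus $\wedge^dY$ induces a nonzero matrix on the subquotient. By compactness, $\norm{F(u)}^p\asymp\norm{A^j(u)}^m$ with $p=m/d$.

The proofs of Lemmas~\ref{lem:isolate} and~\ref{lem:span} use only this estimate, irreducibility, and the existence of a limit of rank one. Hence the functions $h_{x,y}$, extended to the empty word by $F(\emptyset)=I$, span a finite-dimensional space $\mathcal H$.

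Define $B^j_s$ on $\mathcal H$ by $(B^j_sh)(u)=h(su)$, where $su$ is the letter $s$ followed by $u$. Then $B^j(u)h_{x,y}=h_{F(u)x,y}$, which gives $\norm{B^j(u)}\lesssim\norm{F(u)}^p$. By irreducibility there are bases $\{x_i\}$ and $\{y_k\}$ with all $(x_i,y_k)\in\cP$. The functional $\ell_j(T)=\sum_{i,k}(Th_{x_i,y_k})(\emptyset)$ satisfies $\ell_j(B^j(u))\asymp\norm{F(u)}^p$. So~\eqref{eq:sandwich} holds, and Lemma~\ref{lem:linear} applies to $B_s=\bigoplus_{j\in\cJ}B_s^j$ as before.
\end{proof}

\section{Conclusion}

For every bounded family of continuous-time modes, we identified the exponents at which the moment growth under all regenerative signals is given by the spectral radius of a cycle average. For these exponents we constructed a minimal matrix and obtained stability criteria that allow unbounded cycles. For all other exponents, the growth factor is neither determined by finitely many cycle averages nor algebraic of bounded degree. We have not described the corresponding exponents in discrete time, or for signals with a prescribed bound on the cycle length.

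\end{document}
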